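# How many random projections determine the independent component model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many randomly chosen one-dimensional marginals are needed to decide whether a distribution on $\mathbb R^d$ is an invertible linear image of a vector with independent, moment-determinate components. Neither the matrix nor the laws of the components are known, and the alternative is arbitrary. If at most one component is Gaussian, the answer is exactly $2d$, although the matrix has $d(d-1)$ free parameters. These $2d$ marginals also identify the matrix and the components.

We obtain the exact answer for every bound on the number of Gaussian components. Without such a bound it is $\max\{2d,\,d(d+1)/2\}$. For the affine images of a single distribution the sharp bound is $d(d+1)/2$, which corrects a published statement that one projection suffices. An application to goodness of fit is included.

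*Key words:* Random projections, Cramér–Wold theorem, families of distributions, independent component analysis, cumulants, goodness-of-fit tests.

## 1 Introduction

Random projections replace a multivariate problem by a few univariate ones. Sometimes the univariate information is all there is. In tomography, or in regression with random coefficients, each individual may be observed along a single direction. The data then give the law of each projection, but not their joint law.

Given probabilities $P,Q$ on $\mathbb R^d$, let $P_h$ be the law of $\langle X,h\rangle$ when $X$ has law $P$, and let $\mathbb E(P,Q)=\{h:P_h=Q_h\}$. The method rests on the following result from [5].

**Theorem 1.1 (Cuesta-Albertos, Fraiman and Ransford)** *Assume that the absolute moments $m_n$ of $P$ are finite and $\sum m_n^{-1/n}=\infty$. If $\mathbb E(P,Q)$ has positive Lebesgue measure, then $P=Q$.*

Cuesta-Albertos, del Barrio, Fraiman and Matrán [4] replaced $P$ by a family of distributions. The difficulty is that the member of the family which imitates $Q$ may be chosen after the directions are drawn. They found that one projection determines the Gaussian family, and that $k+1$ projections determine a location-scale family with $k$ parameters. They attributed the first fact to affine invariance.

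We study their question for the *independent component model*, which consists of the laws of

$$X=S_1a_1+\dots+S_da_d. \tag{1}$$

Here $a_1,\dots,a_d$ is an unknown basis of $\mathbb R^d$, and the *sources* $S_j$ are independent, non-constant, and have unknown laws determined by their moments. Let $\mathcal I_g$ be the family of these laws with at most $g$ Gaussian sources. It is affine invariant. The usual model is $\mathcal I_1$, in which the law of $X$ determines the $a_j$ up to order and scale [3]. We prove that the number of random projections which determines $\mathcal I_g$ is exactly

$$N(d,g)=\max\left\{2d,\ \binom{d+1}2-\binom{d-\min(g,d-2)}2+1\right\}. \tag{2}$$

In particular, $N(d,0)=N(d,1)=2d$. For $d\ge4$ this is fewer than the number of projections needed to recover a covariance matrix.

We know of no earlier treatment of this question. Fraiman, Moreno and Ransford [6,7] gave finite sets of directions which separate any two elliptical laws, or any two Gaussian mixtures of given order. Vandermeulen [14] did the same for sums of product measures in the plane, with known axes. These results compare two members of a family, uniformly over the family. In our setting, as in [4], $Q$ is arbitrary and the exceptional set of directions may depend on it. Székely and Rao [13] used moments to identify independent variables from linear forms with known coefficients.

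The closest general tool is parameter counting, as in the finite witness theorem of [1]. Applied to each cumulant of (1), it gives the bound $d^2+1$, or $\binom{d+1}2+1$ after whitening. We reach a linear bound by using infinitely many cumulants at once.

Section 2 contains the tools. In Section 3 we prove (2), and we also treat the affine images of one distribution, showing that Proposition 3.2 of [4] is false as stated. Section 4 gives a test. Our main argument readily shows that $2d+1$ directions suffice for $\mathcal I_1$. Removing the last direction is more technical and is done in an appendix.

Throughout, $d\ge2$, $\mathcal L(X)$ is the law of $X$, and $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis. The scalar product is extended bilinearly to $\mathbb C^d$. We write $DM$ for the class of probabilities on $\mathbb R^d$ determined by their moments. A probability whose coordinate marginals are determined by their moments belongs to $DM$ [12], so $\mathcal I_d\subset DM$. The entrywise $n$th power of a matrix $x$ is $x^{\circ n}$. The phrase **"for large $n$" always means "for all sufficiently large even $n$"**.

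## 2 Determination of a family

Following [4], a probability $\mu$ on $\mathbb R^d$ is *probability determining* ($\mu\in PD$) if $P\in DM$ and $\mu[\mathbb E(P,Q)]>0$ imply $P=Q$. Absolutely continuous probabilities are examples. We say that $P$ *matches* $Q$ along $h_1,\dots,h_N$ if $P_{h_l}=Q_{h_l}$ for every $l$.

**Definition 2.1** *Given $\mu$, the projection number of a family $\mathcal P$ is the least $N$ with the following property: for every $Q\notin\mathcal P$ and $\mu^N$-a.e. $(h_1,\dots,h_N)$, no member of $\mathcal P$ matches $Q$ along $h_1,\dots,h_N$.*

We count parameters by transcendence degree. Let $K\subset\mathbb C$ be a countable algebraically closed field. For countable collections $\alpha,\beta$ of numbers or vectors, let $t(\alpha\mid\beta)$ be the transcendence degree of $K(\alpha,\beta)$ over $K(\beta)$, and let $t(\alpha)=t(\alpha\mid\emptyset)$. We use the following standard facts (see [9], Chapters VIII and IX).

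- We have $t(\alpha,\beta\mid\gamma)=t(\beta\mid\gamma)+t(\alpha\mid\beta,\gamma)$ and $t(\alpha\mid\beta,\gamma)\le t(\alpha\mid\gamma)$.
- Let $L\subset\mathbb C$ be countable and algebraically closed. The *locus* of a vector $z$ over $L$ is the zero set of the polynomials over $L$ which vanish at $z$. It is an irreducible variety, whose dimension is the transcendence degree of $L(z)$ over $L$. Its *generic points* over $L$ are the points with the same locus. They are the images of $z$ under the automorphisms of $\mathbb C$ fixing $L$.
- For an extension of subfields of $\mathbb C$ with transcendence degree $r<\infty$, the $\mathbb C$-valued derivations which vanish on the smaller field form a space of dimension $r$. The elements killed by all of them are exactly those algebraic over the smaller field.

We call $h_1,\dots,h_N$ *generic* if $t(h_1,\dots,h_N)=Nd$. We write $h_F=(h_l)_{l\in F}$.

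**Lemma 2.2** *If $\mu\in PD$, then $\mu^N$-a.e. $(h_1,\dots,h_N)$ becomes generic when each $h_l$ is multiplied by a suitable non-zero real number.*

PROOF.- Let $R$ be a non-zero real homogeneous polynomial of positive degree, and let $f\neq0$ be a real, smooth, compactly supported function. The normalized positive and negative parts of $R(\nabla)f$ define two distinct probabilities in $DM$. Their Fourier transforms agree on the cone $\{R=0\}$, so this cone is $\mu$-null. Taking real and imaginary parts, the same holds for complex $R$.

By Fubini's theorem and the countability of $K$, almost surely no non-zero polynomial over $K$ which is homogeneous in each $h_l$ vanishes at $(h_1,\dots,h_N)$. Now take multipliers algebraically independent over $K(h_1,\dots,h_N)$. $\square$

**Lemma 2.3** *Let $h_1,\dots,h_N$ be generic, let $t(\theta)<\infty$, and put $e_l=d-t(h_l\mid\theta)$. For every $F\subset\{1,\dots,N\}$,*

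$$\sum_{l\notin F}e_l\le t(\theta\mid h_F).$$

*In particular, if $t(\theta)<N$, a polynomial over $K(\theta)$ which vanishes at every $h_l$ is zero.*

PROOF.- We have $t(\theta\mid h_F)\ge t(h_{F^c}\mid h_F)-t(h_{F^c}\mid\theta,h_F)\ge\sum_{l\notin F}(d-t(h_l\mid\theta))$. A non-zero polynomial as in the statement would give $e_l\ge1$ for all $l$. $\square$

The next lemma is a qualitative relative of the theorems on vanishing sums in function fields [2]. We give a direct proof.

**Lemma 2.4** *Let $L\subset\mathbb C$ be a countable algebraically closed field and $W\subset\mathbb C$ a finite-dimensional $L$-vector space. Let $u_1,\dots,u_r$ be non-zero complex numbers with $u_i/u_j\notin L$ for $i\ne j$. For large $n$, the equation $\sum w_iu_i^n=0$ has no non-zero solution in $W^r$.*

PROOF.- Let $\omega$ be a basis of $W$ and $Z$ the locus of $(u,\omega)$ over $L$. Regard the $u_i$ and the elements of $W$ as functions on $Z$. Any equation as in the statement then holds identically on $Z$. Since $\mathbb C[Z]=L[u,\omega]\otimes_L\mathbb C$, the members of $\omega$ are linearly independent functions, and no two $u_i$ are proportional.

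Assume that there are non-zero solutions $(w_{i,n})_i$ for infinitely many $n$. Fix a norm on $W\otimes_L\mathbb C$ and normalize so that $\max_i\|w_{i,n}\|=1$. Passing to a subsequence and discarding zero terms, we may suppose that

$$\|w_{i,n}\|^{1/n}\to\rho_i,\qquad w_{i,n}/\|w_{i,n}\|\to v_i\neq0,\qquad\max_i\rho_i=1.$$

The non-singular points of $Z$ form a connected complex manifold. By the open mapping theorem, there is a point at which no $u_i$ or $v_i$ vanishes and the non-zero numbers among the $\rho_i|u_i|$ are distinct. At that point $|w_{i,n}u_i^n|^{1/n}\to\rho_i|u_i|$. One term therefore dominates the sum, a contradiction. $\square$

We need three more facts. The first uses the theorems of Cramér and Marcinkiewicz as in the classical proof of the Darmois–Skitovich theorem [8].

**Lemma 2.5**

*(a) A finite sum of independent variables with all moments, one of which is neither Gaussian nor constant, has infinitely many non-zero cumulants of even order.*

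*(b) If $x$ is a real matrix, the set of non-vanishing minors of $x^{\circ n}$ does not depend on $n$, for large $n$.*

*(c) Let $f=\sum_{j=1}^kc_j\langle a_j,\cdot\rangle^n$, where $n\ge3$, the $c_j$ are non-zero and the $a_j\in\mathbb C^d$ are linearly independent. The derivatives of $f$ of order $n-2$ span a space of dimension $k$, and $f$ determines the set of lines $\mathbb Ca_j$.*

PROOF.- (a) Otherwise the characteristic function of the symmetrized sum is the exponential of a polynomial. By Marcinkiewicz's theorem such a law is Gaussian, possibly degenerate. By Cramér's theorem so are all its convolution factors (see [10] for both).

(b) For even $n$, each minor is a fixed linear combination of $n$th powers of distinct positive numbers.

(c) These derivatives span the same space as the forms $\langle a_j,\cdot\rangle^2$. The only forms of rank one in that space are multiples of these. $\square$

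## 3 Affine-invariant families

### 3.1 Independent components

**Theorem 3.1** *Let $\mu\in PD$, $0\le g\le d$ and $N\ge N(d,g)$. Let $Q$ be any probability on $\mathbb R^d$. For $\mu^N$-a.e. $(h_1,\dots,h_N)$, every $P\in\mathcal I_g$ which matches $Q$ along $h_1,\dots,h_N$ is equal to $Q$.*

*If moreover $\mu$ has full support, the projection number of $\mathcal I_g$ is exactly $N(d,g)$.*

Thus $2d$ random marginals decide whether $Q\in\mathcal I_1$. If it does, they determine $Q$, and hence the basis and the laws of the sources up to order and scale.

A law matched along a basis by a member of $\mathcal I_d$ has all moments, so we may assume that $Q$ has them. Let $K$ be the algebraic closure of the field generated by these moments. The $n$th cumulant $\kappa_n(h)$ of $Q_h$ is a homogeneous polynomial over $K$. We scale each $a_j$ so that its first non-zero coordinate is $1$.

The main step is to show that the non-Gaussian directions of a matching law lie in a countable set which depends only on $Q$.

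**Proposition 3.2** *Let $d\ge3$ and $N\ge2d$. Assume that the law of (1) matches $Q$ along generic $h_1,\dots,h_N$. If $S_1,\dots,S_k$ are the non-Gaussian sources, then $a_1,\dots,a_k\in K^d$.*

PROOF.- Let $a=(a_1,\dots,a_k)$, and let $x$ be the $N\times k$ matrix with entries $x_{lj}=\langle a_j,h_l\rangle$. If $c_n=(c_{j,n})_{j\le k}$ is the vector of $n$th cumulants of these sources, then, for $n\ge3$,

$$\sum_{j\le k}c_{j,n}x_{lj}^n=\kappa_n(h_l),\qquad l=1,\dots,N. \tag{3}$$

By Lemma 2.5(a), whenever $C\subset\{1,\dots,k\}$ contains some $j$ with $x_{lj}\ne0$,

$$\sum_{j\in C}c_{j,n}x_{lj}^n\neq0\quad\text{for infinitely many even }n. \tag{4}$$

We will use only these two properties of the $c_n$.

*Step 1: reduction to finitely many parameters.* By Lemma 2.5(b), there is a set $J$ of columns which form a basis of the column space of $x^{\circ n}$ for large $n$. For each such $n$, replace the $c_{j,n}$, $j\notin J$, by nearby rational numbers, and solve (3) for the others. If the perturbation is small enough, those of the finitely many sums in (4) which were non-zero remain so. We may therefore assume that, for large $n$, $c_{j,n}\in\mathbb Q$ for $j\notin J$ and all the $c_{j,n}$ lie in $K(a,h_1,\dots,h_N)$.

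The algebraic closures of the fields $K(a,\,c_n:n\ge m,\ n\text{ even})$ decrease with $m$ and eventually have finite transcendence degree. Hence they are eventually equal to one field $L$. Put

$$e_l=d-t(h_l\mid L),\qquad e=\min_le_l,$$

and call row $l$ *minimal* if $e_l=e$.

If $e=0$, then (3) gives the polynomial identity $\kappa_n=\sum_jc_{j,n}\langle a_j,\cdot\rangle^n$ for large $n$. Given $j$, by (4) we can choose such an $n$ with $c_{j,n}\ne0$. By Lemma 2.5(c), $a_j$ has finitely many images under the automorphisms of $\mathbb C$ fixing $K$. Thus $a_j\in K^d$, as required.

From now on we assume $e\ge1$ and seek a contradiction. Fix a minimal row $i$.

*Step 2: splitting equation (3).* Divide $\{j:x_{ij}\neq0\}$ into *classes*, putting $j$ and $j'$ together if $x_{ij}/x_{ij'}\in L$. Let $q$ be the number of classes and $E$ the locus of $h_i$ over $L$. For a class $C$ put

$$s_{C,n}(z)=\sum_{j\in C}c_{j,n}\langle a_j,z\rangle^n.$$

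We claim that, for large $n$,

$$s_{C,n}(z)\text{ is algebraic over }K(z)\text{ for every generic point }z\text{ of }E\text{ over }L. \tag{5}$$

By conjugation it suffices to take $z=h_i$. Let $u_C$ be one of the $x_{ij}$, $j\in C$. Then $s_{C,n}(h_i)=\gamma_{C,n}u_C^n$ with $\gamma_{C,n}\in L$. Let $\partial$ be a derivation of $L(h_i)$ which vanishes on $K(h_i)$. Applying it to (3), we get

$$\sum_C\left(\partial\gamma_{C,n}+n\gamma_{C,n}\frac{\partial u_C}{u_C}\right)u_C^n=0.$$

For large $n$ the coefficients lie in a fixed finite-dimensional $L$-vector space, spanned by the $\partial u_C/u_C$ and the derivatives of a transcendence basis of $L$ over $K$. By Lemma 2.4, each term $\partial s_{C,n}(h_i)$ vanishes for large $n$. Letting $\partial$ run through a finite basis of these derivations proves (5).

*Step 3: recovering the parameters.* Let $V$ be the linear span of $E$ and $p=\dim V$. This space is cut out by the linear forms over $L$ which vanish at $h_i$. The zero entries of row $i$ and the proportionalities within classes give $k-q$ independent such forms. Since $\dim E=d-e$,

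$$k-q\le d-p\le e. \tag{6}$$

Choose $z=(z_1,\dots,z_p)$, where each $z_r$ is a generic point of $E$ over the algebraic closure of the field generated by $L$, all the $h_l$ and $z_1,\dots,z_{r-1}$. These points form a basis of $V$, because $z_r\in\operatorname{span}(z_1,\dots,z_{r-1})$ would force $E$ into that span.

Let $j$ belong to a class $C$. By (4) we can choose $n$ for which (5) holds and $\gamma_{C,n}\ne0$. Then

$$\left(\frac{\langle a_j,z_r\rangle}{\langle a_j,z_1\rangle}\right)^n=\frac{s_{C,n}(z_r)}{s_{C,n}(z_1)}\quad\text{is algebraic over }K(z). \tag{7}$$

So $a_j$ lies in a subspace of dimension $d-p+1$ defined over the algebraic closure of $K(z)$. As $a_j$ is normalized, $t(a_j\mid z)\le d-p$. If instead $x_{ij}=0$, then $a_j$ annihilates $V$ and $t(a_j\mid z)\le d-p-1$. Therefore

$$t(a\mid z)\le k(d-p), \tag{8}$$

with strict inequality if row $i$ has a zero entry.

To recover the $c_n$, consider

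$$\mathcal U_n=\Big\{u\in\mathbb C^k:\ u_j=0\text{ for }j\notin J,\ \ \sum_{j\in C}u_jx_{ij}^n=0\text{ for every class }C\Big\}.$$

Its dimension is at most $k-q$. By the choice of $J$, the functionals $\lambda_{l,n}(u)=\sum_ju_jx_{lj}^n$ span its dual. Append to $x$ the rows $(x_{ij}1_{j\in C})_j$ and the unit rows indexed by $j\notin J$. By Lemma 2.5(b) for this matrix, the sets of $\lambda_{l,n}$ which are linearly independent on $\mathcal U_n$ are the same for all large $n$.

Call $F$ *admissible* if $(\lambda_{l,n})_{l\in F}$ is a basis of the dual of $\mathcal U_n$ for large $n$. Then $|F|\le k-q$ and $i\notin F$. For large $n$, the vector $c_n$ is the unique solution of the linear system which prescribes its rational entries, the sums $s_{C,n}(z_1)$, and the equations (3) with $l\in F$. By (5), the data of this system are algebraic over $K(a,z,h_F)$. Hence

$$t(L\mid a,z,h_F)=0. \tag{9}$$

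*Step 4: counting.* We have $t(z\mid h_F)\le pd$ and $t(z\mid L,h_F)=p(d-e)$. Lemma 2.3, (8) and (9) give

$$\begin{aligned}(N-|F|)e\le\sum_{l\notin F}e_l&\le t(L\mid h_F)\\&=t(z\mid h_F)-t(z\mid L,h_F)+t(a\mid z,h_F)\\&\le pe+k(d-p).\end{aligned}$$

Using (6),

$$Ne\le(|F|+p)e+k(d-p)\le(d+k)e\le2de. \tag{10}$$

This is a contradiction unless $N=2d$, $k=d$ and all these inequalities are equalities. That case is excluded in the Appendix. $\square$

PROOF OF THEOREM 3.1, FIRST PART.- By Lemma 2.2 we may take the $h_l$ generic. Let $P\in\mathcal I_g$ match $Q$. The means agree because the $h_l$ span $\mathbb R^d$. If $N\ge\binom{d+1}2$, the covariances agree because the matrices $h_lh_l^T$ span the symmetric matrices.

Let $d\ge3$. By Proposition 3.2, $a_1,\dots,a_k\in K^d$. For $n\ge3$, the difference between the $n$th cumulants of $P_h$ and $Q_h$ is a polynomial over the field generated by $K$ and $k<N$ cumulants of sources. By Lemma 2.3 it is zero.

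It remains to compare covariances when $N<\binom{d+1}2$, in which case $g\le d-2$. The covariance of $P$ is $\sum_{j\le k}\operatorname{Var}(S_j)a_ja_j^T$ plus a symmetric matrix of rank $d-k$. Its transcendence degree over $K$ is at most

$$k+\binom{d+1}2-\binom{k+1}2=\binom{d+1}2-\binom k2<N,$$

since $k\ge d-g$. So Lemma 2.3 applies again.

If $d=2$, then $N\ge4$ and the laws have a common covariance $\Sigma$, with entries in $K$. As $a_1^T\Sigma^{-1}a_2=0$, we have $t(a_1,a_2)\le1$. Each difference of cumulants has coefficients in a field of transcendence degree at most $3$ over $K$, and so it is zero.

In all cases $P$ and $Q$ have the same moments. Since $P\in DM$, they are equal. $\square$

### 3.2 Sharpness

The second part of Theorem 3.1 follows from Propositions 3.3 and 3.5. The first rests on the observation that any $d$ independent vectors differ only in the signs of their coordinates in a suitable basis. For symmetric sources they then count as one direction.

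**Proposition 3.3** *There are a rotation-invariant law $Q\notin\mathcal I_d$ and a non-empty open set of $(2d-1)$-tuples of directions, along each of which $Q$ is matched by a member of $\mathcal I_0$.*

PROOF.- All infinitely divisible laws in this proof are symmetric and have no Gaussian part. Let $Q$ have Lévy density $\|y\|^{-d-1}1_{\|y\|\le1}$. Its fourth cumulant is a positive multiple of $\|h\|^4$, whose second derivatives span all quadratic forms. By Lemma 2.5(c), $Q\notin\mathcal I_d$.

For a unit vector $h$, the Lévy density of $Q_h$ is $\nu(s)=s^{-2}w(|s|)$, where

$$w(s)=\int_{\mathbb R^{d-1}}(1+\|v\|^2)^{-(d+1)/2}\,1_{s^2(1+\|v\|^2)\le1}\,dv$$

is non-increasing on $(0,\infty)$. Consider the Banach space of even measurable functions with finite norm $\|f\|=\inf\{c:|f|\le c\nu\}$. Multiplying a variable by $\lambda$ changes its Lévy density $f$ into $D_\lambda f(s)=|\lambda|^{-1}f(s/\lambda)$, with $D_0=0$. The monotonicity of $w$ gives $\|D_\lambda\|\le|\lambda|$ for $|\lambda|\le1$.

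Given unit vectors $h_1,\dots,h_d,h'_1,\dots,h'_{d-1}$, the first $d$ being independent, define a basis by

$$v_j=\tfrac12(h_d-h_j)\quad(j<d),\qquad v_d=h_d-\sum_{j<d}v_j.$$

In this basis all the coordinates of $h_1,\dots,h_d$ are $\pm1$. Let $(v_j^*)$ be the dual basis. Put $h'_d=h_d$, $a_j=v_j^*/\langle v_j^*,h_j'\rangle$ and $y_{lj}=\langle a_j,h'_l\rangle$, so that $y_{ll}=1$.

Consider the open set of configurations for which these quantities are defined and $\sum_{j\ne l}|y_{lj}|<1/3$ for all $l$. It is non-empty. Indeed, take $h_1,\dots,h_d$ so close together that $\sum_{j<d}\|v_j\|<1/3$, and take $h_j'=v_j/\|v_j\|$ for $j<d$.

On this set, the Neumann series solves the system

$$\sum_jD_{y_{lj}}f_j=\nu,\qquad l=1,\dots,d,$$

with $\|f_j-\nu\|\le1/2$. Thus each $f_j$ is a non-zero Lévy density with bounded support. It defines a non-Gaussian source $S_j$ with an entire characteristic function. The law of $\sum S_ja_j$ belongs to $\mathcal I_0$ and matches $Q$ along $h'_1,\dots,h'_d$. Since the sources are symmetric, it also matches $Q$ along $h_1,\dots,h_{d-1}$. $\square$

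**Lemma 3.4** *Let $\mathcal S$ be a smooth $r$-dimensional manifold of symmetric matrices, and let $\Gamma_0\in\mathcal S$. There is a non-empty open set $O\subset(\mathbb R^d)^r$ such that, for every symmetric $\Gamma'$ near $\Gamma_0$ and every $(h_l)\in O$, some $\Gamma\in\mathcal S$ satisfies $h_l^T\Gamma h_l=h_l^T\Gamma'h_l$ for all $l$.*

PROOF.- The functionals $\Gamma\mapsto h^T\Gamma h$ separate symmetric matrices. Choose $r$ of them which are coordinates on the tangent space at $\Gamma_0$, and apply the implicit function theorem. $\square$

Below, $U,U_1,U_2,\dots$ are symmetric random signs, the $G_j$ are standard normal, and $Z_\Gamma$ is centered Gaussian with covariance $\Gamma$. All are independent.

**Proposition 3.5** *Let $g\le d-2$ and $r=\binom{d+1}2-\binom{d-g}2$. There are $Q\notin\mathcal I_d$ and a non-empty open set of $r$-tuples of directions, along each of which $Q$ is matched by a member of $\mathcal I_g$.*

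PROOF.- Let $k=d-g$ and $P_\Gamma=\mathcal L(\sum_{j\le k}U_j\mathbf e_j+Z_\Gamma)$. The positive definite matrices with $(\Gamma^{-1})_{jj'}=0$ for $j<j'\le k$ form a manifold $\mathcal S$ of dimension $r$, which contains the identity.

If $\Gamma\in\mathcal S$, complete $\mathbf e_1,\dots,\mathbf e_k$ to a $\Gamma^{-1}$-orthogonal basis. The coordinates of $Z_\Gamma$ in this basis are independent, so $P_\Gamma\in\mathcal I_g$.

Conversely, let $\Gamma$ be positive definite and let $P_\Gamma$ have the form (1). By Lemma 2.5(c) for the fourth cumulant, $\mathbf e_1,\dots,\mathbf e_k$ are among the $a_j$. The covariance of $P_\Gamma$ is a combination of the $a_ja_j^T$, hence so is $\Gamma$. Therefore $\Gamma\in\mathcal S$.

Since $k\ge2$, there are matrices $\Gamma'\notin\mathcal S$ arbitrarily near the identity. Take $Q=P_{\Gamma'}$ and apply Lemma 3.4. $\square$

### 3.3 Affine images of one distribution

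Proposition 3.2 of [4] asserts that one projection determines the family of the laws of $MX+b$, with $M$ positive definite, whenever $\mathcal L(X)\in DM$. Its proof takes the same matrix for all directions. This can be done for elliptical laws, so the Gaussian results of [4] are not affected. It cannot be done in general.

**Example 3.6** Let $X=(U,G_2)$ and $Y=(U+G_1,G_2)$. Given $h=(\alpha,\beta)\ne0$, let $v=(\alpha,\pm\|h\|)$, with the sign of $\beta$ (either sign if $\beta=0$). Since $\langle v,h\rangle>0$, there is a positive definite $M$ with $Mh=v$. Then $\langle MX,h\rangle$ and $\langle Y,h\rangle$ have the same law. However, $Y$ has a density and no affine image of $X$ does. $\square$

**Proposition 3.7** *Let $\mu\in PD$, and let $\mathcal L(X)\in DM$ have non-singular covariance. The family $\{\mathcal L(AX+b):A\text{ invertible},\ b\in\mathbb R^d\}$ has projection number at most $\binom{d+1}2$. If $\mu$ has full support, equality holds for $X=(U,G_2,\dots,G_d)$.*

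PROOF.- We may take $X$ centered, with identity covariance. Enlarge $K$ to contain its moments. If $\mathcal L(AX+b)$ matches $Q$ along $\binom{d+1}2$ generic directions, then $b$ is the mean of $Q$ and $AA^T$ is its covariance. Hence $t(A,b)\le\binom d2$, the dimension of the orthogonal group. By Lemma 2.3 all the moments agree, and so do the laws.

For the last assertion, let $\mathcal S$ be the hypersurface of singular symmetric matrices near $\Gamma_0=\operatorname{diag}(0,1,\dots,1)$. The law of $U\mathbf e_1+Z_\Gamma$ belongs to the family if $\Gamma\in\mathcal S$. It does not if $\Gamma$ is positive definite, because it then has a density. Apply Lemma 3.4. $\square$

## 4 Goodness-of-fit tests

Draw $N\ge N(d,g)$ directions from $\mu\in PD$. For each $l$, suppose that we observe $m$ i.i.d. values with law $Q_{h_l}$, and let $\mathbb Q_{l,m}$ be their empirical measure. The $N$ samples may come from different individuals. Let $\mathcal K\subset\mathcal I_g$ be weakly compact, let $\Delta$ be the Kolmogorov distance, and put

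$$T_m=\inf_{P\in\mathcal K}\ \max_{l\le N}\Delta(\mathbb Q_{l,m},P_{h_l}).$$

**Corollary 4.1** *The test which rejects $Q\in\mathcal K$ when $T_m>\sqrt{\log(2N/\alpha)/(2m)}$ has level at most $\alpha$. For every $Q\notin\mathcal K$ and almost every choice of directions, its power tends to one as $m\to\infty$.*

PROOF.- By [11], $\Delta(\mathbb Q_{l,m},Q_{h_l})>\varepsilon$ has probability at most $2\exp(-2m\varepsilon^2)$. This gives the level. It also shows that $T_m$ converges almost surely to the infimum over $\mathcal K$ of $\max_l\Delta(Q_{h_l},P_{h_l})$. This function of $P$ is weakly lower semicontinuous, so the infimum is attained. If $Q\notin\mathcal K$, it is positive by Theorem 3.1. $\square$

Suppose instead that $N<N(d,g)$, that $\mu$ has full support and that the samples are independent. By Subsection 3.2 there is an alternative under which, for a set of directions of positive probability, the data have exactly the same law as under a member of $\mathcal I_g$. For these directions no test of $\mathcal I_g$ has power above its level, whatever the sample size. This limitation concerns marginal data, and does not apply to tests which also use the complete vectors.

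## 5 Appendix: The case of equality

We finish the proof of Proposition 3.2, keeping its notation. Equality holds in (10) for every minimal row $i$ and every set $F$ admissible for it. Therefore

$$N=2d,\qquad k=d,\qquad q=p=d-e,\qquad|F|=e.$$

Moreover $E=V$, row $i$ has no zero entry, and all rows outside $F$ are minimal. Also $t(z\mid h_F)=pd$ and $t(a\mid z,h_F)=de$. Together with (8), these give

$$t(z)=pd,\qquad t(a\mid z)=de,\qquad t(h_F\mid a,z)=|F|d. \tag{11}$$

Let $(a_j^*)$ be the basis dual to $a$. For a class $C$ of row $i$ put $h_i^C=\sum_{j\in C}x_{ij}a_j^*$. The proportionalities within classes now cut out $V$, so these $p$ vectors form a basis of $V$.

### 5.1 The case $p\ge2$

**Lemma 5.1** *For every minimal row $i$ and each of its classes $C$, there is a non-zero $b\in K^d$ with $\langle b,h_i^C\rangle=0$.*

PROOF.- Take another class $C'$, and $n$ for which (5) holds and $\gamma_{C',n}\neq0$. On $V$ we have $s_{C',n}=y^n$, where $y$ is a non-zero $L$-multiple of $\langle a_j,\cdot\rangle$, $j\in C'$. In particular $y(h_i^C)=0$.

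The points $z_1$, $z_2$ and $z_1+z_2$ are generic in $V$ over $L$. By (5), the numbers $y(z_1)$, $y(z_2)$ and $y(z_1)+y(z_2)$ are algebraic over $K(z_1)$, $K(z_2)$ and $K(z_1+z_2)$, respectively.

By (11), the coordinates of $z_1,z_2$ are algebraically independent over $K$. Let $\partial_{r,m}$ be the partial derivative with respect to the $m$th coordinate of $z_r$, extended to the algebraic closure of $K(z_1,z_2)$. As $\partial_{1,m}-\partial_{2,m}$ kills $y(z_1)+y(z_2)$,

$$b_m:=\partial_{1,m}y(z_1)=\partial_{2,m}y(z_2).$$

This number is algebraic over both $K(z_1)$ and $K(z_2)$, so it lies in $K$. All the $\partial_{1,m}$ kill $y(z_1)-\langle b,z_1\rangle$, which therefore lies in $K$ too. Since $z_1$ is generic, the linear form $y-\langle b,\cdot\rangle$ is constant on $V$, hence zero there. Thus $b\ne0$ and $\langle b,h_i^C\rangle=0$. $\square$

**Lemma 5.2** *Let $C$ be a class of a minimal row $i$, and let $\epsilon_j\in\{0,1,-1\}$, $j\in C$, be not all equal. No non-zero $b\in K^d$ annihilates $\sum_{j\in C}\epsilon_jx_{ij}a_j^*$.*

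PROOF.- Put $\tilde a_j=a_j/\langle a_j,z_1\rangle$. Let $\mathcal A$ be the affine space of the $d$-tuples $(a_j')$ such that $\langle a_j',z_r\rangle=\langle\tilde a_j,z_r\rangle$ for all $j,r$. It has dimension $de$, and by (7) it is defined over the algebraic closure of $K(z)$. By (11), $\tilde a$ is a generic point of it over that field.

The restrictions of the $\tilde a_j$ to $V$ depend only on the class of $j$, and form a basis of the dual of $V$. Let $(v_{C'})$ be the corresponding basis of $V$. A basis of $\mathbb C^d$ belongs to $\mathcal A$ exactly when its dual basis $(w_j)$ satisfies $\sum_{j\in C'}w_j=v_{C'}$ for every class $C'$.

For $\tilde a$, the vectors $w_j$, $j\in C$, are a common multiple of the $x_{ij}a_j^*$. So if $b\in K^d$ annihilates the vector in the statement, then $\langle b,\sum_{j\in C}\epsilon_jw_j\rangle=0$ at $\tilde a$. By genericity the same holds at every basis in $\mathcal A$. Choose $j,j'\in C$ with $\epsilon_j\ne\epsilon_{j'}$, and replace $w_j,w_{j'}$ by $w_j+\delta,w_{j'}-\delta$. We get $\langle b,\delta\rangle=0$ for every small $\delta$, so $b=0$. $\square$

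Fix a minimal row $i$. There are at least $2d-e\ge d$ minimal rows and $V\ne\mathbb C^d$, so some minimal row $l$ has $h_l\notin V$. There are two possibilities.

Suppose first that $\lambda_{l,n}$ does not vanish on $\mathcal U_n$ for large $n$. Then $l$ belongs to an admissible set. By (11), the entries $x_{lj}$ are algebraically independent over $K(a)$. Lemma 5.1 for row $l$ then shows that every $a_j^*$ is annihilated by a non-zero vector of $K^d$. Since $q<d$, some class of row $i$ has more than one element. This contradicts Lemma 5.2.

Suppose now that $\lambda_{l,n}$ vanishes on $\mathcal U_n$ for large $n$. Since $\dim\mathcal U_n=d-q$, the class equations alone define $\mathcal U_n$, and $\lambda_{l,n}$ is a combination of them. Hence

$$x_{lj}=\epsilon_j\rho_Cx_{ij}\quad(j\in C),\qquad\epsilon_j=\pm1,\quad\rho_C\ne0,$$

for each class $C$ of row $i$. So each class of row $i$ lies in a class of row $l$. Both rows have $p$ classes, so their classes coincide. As $h_l\notin V$, the signs are not constant on some class $C$. Lemmas 5.1 and 5.2 then give opposite conclusions about $h_l^C$. This excludes $p\ge2$.

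### 5.2 The case $p=1$

Now $e=d-1$. Label the rows of $F\cup\{i\}$ as $1,\dots,d$, and label one further row as $0$. Row $0$ is minimal, so it has no zero entry. Let $B=(x_{lj})_{1\le l,j\le d}$.

From (11) and $t(a)\le d(d-1)$ we get $t(z_1,h_F\mid a)=d^2$. Since $z_1$ is a multiple of $h_i$, the entries of $B$ become algebraically independent when one row is rescaled. In particular they are non-zero and every $B^{\circ n}$ is invertible. Also, for each fixed $j_0$, the cross ratios

$$\frac{x_{lj}\,x_{1j_0}}{x_{lj_0}\,x_{1j}},\qquad2\le l\le d,\quad j\ne j_0, \tag{12}$$

are algebraically independent.

Let $K'$ be the algebraic closure of $K(h_0,\dots,h_d)$. As $B^{\circ n}$ is invertible, (3) shows that $L$ is algebraic over $K'(a)$. Lemma 2.3, applied to the remaining $d-1$ rows, gives

$$t(a\mid K')\ge(d-1)^2. \tag{13}$$

By (3), the square matrix with rows $(\kappa_n(h_l),x_{l1}^n,\dots,x_{ld}^n)$, $0\le l\le d$, is singular. Its determinant has the form $\sum_\pi w_{\pi,n}m_\pi^n$. Here $\pi$ runs over the injections of $\{1,\dots,d\}$ into $\{0,\dots,d\}$, $w_{\pi,n}\in K'$, and $m_\pi=\prod_jx_{\pi(j)j}$. Write $\pi\sim\pi'$ if $m_\pi/m_{\pi'}\in K'$. By Lemma 2.4, the sum over each equivalence class vanishes for large $n$.

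Let $\Xi$ be the space of complex $(d+1)\times d$ matrices $\xi$ such that

$$\sum_j\xi_{\pi(j)j}=\sum_j\xi_{\pi'(j)j}\qquad\text{whenever }\pi\sim\pi'.$$

For $\xi\in\Xi$ and $s\in\mathbb C$, the determinant remains zero when each $x_{lj}$ is replaced by $x_{lj}\exp(s\xi_{lj})$ and the $\kappa_n(h_l)$ are kept fixed. If rows $1,\dots,d$ of $\xi$ vanish, this means that

$$\sum_jc_{j,n}x_{0j}^n\exp(ns\xi_{0j})=\kappa_n(h_0)\qquad\text{for all }s\text{ and large }n.$$

By (4) and the linear independence of exponentials, row $0$ of $\xi$ vanishes too. Since $\Xi$ is defined over $\mathbb Q$, there are linear forms $M_j$ on $\mathbb C^{d\times d}$, with rational coefficients, such that

$$\xi_{0j}=M_j(\bar\xi)\qquad(\xi\in\Xi), \tag{14}$$

where $\bar\xi$ consists of rows $1,\dots,d$.

Now consider the matrices $\xi_{lj}=\partial x_{lj}/x_{lj}+\sigma_j$, where $\partial$ is a derivation of $K'(a)$ vanishing on $K'$ and $\sigma\in\mathbb C^d$. They belong to $\Xi$. The map $(\partial,\sigma)\mapsto\bar\xi$ is injective. Indeed, $\bar\xi=0$ gives $\partial a_j=-\sigma_ja_j$, and the normalization of $a_j$ forces $\sigma_j=0$. By (13), the image $T$ of this map satisfies

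$$\dim T\ge d^2-d+1. \tag{15}$$

Write $h_0=\sum_{l=1}^d\beta_lh_l$. The $\beta_l$ lie in $K'$ and are non-zero by genericity. Put $\phi_{lj}=\beta_lx_{lj}/x_{0j}$. The matrix $\phi$ has the same cross ratios (12) as $B$. Differentiating $x_{0j}=\sum_l\beta_lx_{lj}$ and using (14), we see that the $d$ linear forms

$$\Omega_j(\bar\xi)=\sum_{l=1}^d\phi_{lj}\xi_{lj}-M_j(\bar\xi)$$

vanish on $T$. By (15) they satisfy a relation $\sum_j\theta_j\Omega_j=0$, with $\theta_{j_0}=1$ for some $j_0$.

Let $r$ be the number of non-zero $\theta_j$. Comparing coefficients shows that $\phi_{lj}\in\mathbb Q(\theta)$ whenever $\theta_j\neq0$. This field has transcendence degree at most $r-1$ over $\mathbb Q$, and it contains $(d-1)(r-1)$ of the cross ratios (12). Since $d\ge3$, we must have $r=1$.

Thus every $\phi_{lj_0}$ is rational, so $x_{lj_0}/x_{0j_0}\in K'$. It follows that column $j_0$ is constant in every matrix of $T$. By (15), $T$ consists of all the matrices with this property. For $j\ne j_0$, evaluate $\Omega_j$ at the matrix with a single $1$ in position $(l,j)$. We find that $\phi_{lj}$ is rational as well. All the cross ratios (12) are then rational, contrary to their algebraic independence.

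This excludes $p=1$ and completes the proof of Proposition 3.2. $\square$
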